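# How many order statistics does a Pickands type estimator need?

Claude

*Autonomous unpublished manuscript*

**Abstract** – Pickands' estimator of the extreme value index $\xi$ reads three of the $k$ largest observations. So does the estimator of Gardes and Girard, which includes the sample maximum among the three. For every $m\ge3$ and every real $\xi$, we find the smallest asymptotic variance of an arbitrary estimator that reads $m$ of these observations, even when the ranks are chosen sequentially. Optimality is meant in the local minimax sense over generalized Pareto laws. For $m=3$ and $\xi<-1/2$, a suitably tuned Gardes–Girard estimator is optimal. For $\xi>-1/2$, reading the maximum gains nothing to first order. As $m$ grows, the loss of efficiency is of order $m^{-2}$ at each $\xi\ne-1/2$, but of order $m^{-1}$ in a window to the right of $-1/2$, where we compute its profile. The smallest worst-case loss over $\xi\in\mathbb R$ is asymptotic to $\kappa/m$. We identify $\kappa$ for fixed and for sequential ranks, and prove that the two constants differ.

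## 1 Introduction

Let $X_1,\dots,X_n$ be independent, with a common distribution function $F$ in the domain of attraction of the extreme value law of index $\xi\in\mathbb R$. Write $X_{(j)}=X_{n-j+1,n}$ for the $j$th largest observation, $U=(1/(1-F))^{\leftarrow}$ for the tail quantile function, and $\varphi_\xi(x)=\int_1^xu^{\xi-1}du$. Throughout, $k=k(n)\to\infty$ and $k/n\to0$.

Pickands [17] estimates $\xi$ from the observations of ranks $k/4$, $k/2$ and $k$. Gardes and Girard [10] bring in the maximum. For $k/k'\to c>1$, their estimator is the root in $\theta$ of
$$\frac{\varphi_\theta(1/k)}{\varphi_\theta(1/k')}=\frac{X_{(k)}-X_{(1)}}{X_{(k')}-X_{(1)}}.\tag{1}$$
Under second order conditions they obtain the rates $\ln k$ for $\xi>0$, $\ln^2k$ for $\xi=0$, $k^{-\xi}$ for $-1/2<\xi<0$, and $\sqrt k$ for $\xi\le-1/2$. We ask how much can be gained by changing the three ranks or the formula, and how much by reading more order statistics.

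Several families of Pickands type estimators have been optimized. Fraga Alves [9] and Yun [21] vary the ranks of three or four order statistics. Falk [7], Drees [2] and Segers [19] take mixtures, and with an unbounded number of order statistics Segers reaches the variance of the maximum likelihood estimator. Lin, Kong and Azencott [15] combine finitely many quantiles in the parametric extreme value model. These results concern particular constructions. The minimax bounds of Hall and Welsh [14] and Drees [3, 4] cover all estimators, but do not restrict the number of observations read.

The choice of sample quantiles is also a classical problem in parametric statistics. Ogawa [16] solved it for the exponential scale parameter. Eubank [6] related it to the design theory of Sacks and Ylvisaker [18], in which $m$ well chosen points lose a fraction of order $m^{-2}$ of the information. We recover this order at each $\xi\neq-1/2$, and show that no estimator achieves it uniformly in $\xi$. The obstruction lies at the value $-1/2$, where the limit law of (1) changes type.

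Section 2 defines the estimators and their risk. The results are stated in Section 3 and proved in Section 4. The lemmas are proved in the Appendix.

## 2 Estimation from $m$ order statistics

An **$m$-point estimator** $\hat\xi=(\hat\xi_n)$ selects $m$ distinct ranks $j\in\{1,\dots,k\}$, one after another, and reads the corresponding $X_{(j)}$. Each rank may be any measurable function of the values already read. The estimate may be any measurable function of the $m$ values. The estimator has **fixed ranks** if the ranks depend on $n$ only. Neither invariance nor asymptotic normality is required, and extreme ranks are allowed.

We measure accuracy on the generalized Pareto laws $U=\mu+\sigma\varphi_\xi$, using the local risk of Hájek [13]:
$$R(\hat\xi,\xi)=\lim_{\varepsilon\to0}\ \lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup_{|\xi'-\xi|\le\varepsilon,\ \mu\in\mathbb R,\ \sigma>0}\mathbb E_{\xi',\mu,\sigma}\min\{x,\,k(\hat\xi_n-\xi')^2\}.\tag{2}$$
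A lower bound on this risk holds a fortiori in every larger model. Put
$$v(\xi)=\max(1+\xi,-\xi)^2,\qquad \operatorname{eff}(\hat\xi,\xi)=v(\xi)/R(\hat\xi,\xi).$$
Here $(1+\xi)^2$ is the asymptotic variance of the maximum likelihood estimator [5], and $\xi^2$ is that of Falk's estimator [8]. Theorem 2 confirms that $v$ is the right normalization.

A **design** is a finite set $D=\{s_1<\dots<s_N\}\subset[0,\infty)$. It stands for the ranks $\lceil ke^{-s_i}\rceil$. With $\psi_\xi(s)=\int_0^se^{-\xi x}dx$, let
$$I_\xi(D)=\min_{b\in\mathbb R}\sum_{i=1}^{N-1}\frac{\Big(\int_{s_i}^{s_{i+1}}[\psi_\xi(s)-be^{-\xi s}]\,ds\Big)^2}{e^{s_{i+1}}-e^{s_i}},\tag{3}$$
which is zero if $N\le2$. Finally, set
$$\mathcal E(\xi,D)=v(\xi)I_\xi(D),\qquad \mathcal E_m(\xi)=\sup_{|D|\le m}\mathcal E(\xi,D).$$

## 3 Main results

### 3.1 Asymptotic bounds

Outside the generalized Pareto family we use two conditions. The first is taken from [10], and the second makes the bias negligible.

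- **(H1)** $U'(x)=x^{\xi-1}\ell(x)$, with $\ell$ positive and slowly varying.
- **(H2′)** For every $x>1$, $\ \sqrt k\,\sup_{1/x\le t\le x}|\ell(tn/k)/\ell(n/k)-1|\to0$.

The first result says that $\mathcal E_m(\xi)$ is the supremum of the efficiencies of $m$-point estimators.

**Theorem 1.** Let $m\ge3$.

i) Every $m$-point estimator satisfies $\operatorname{eff}(\hat\xi,\xi)\le\mathcal E_m(\xi)$ for all $\xi\in\mathbb R$. If it always reads the maximum, then $\operatorname{eff}(\hat\xi,\xi)\le\mathcal E_{m-1}(\xi)$ for all $\xi>-1/2$.

ii) For every design $D$ with $m$ points, there is a location and scale invariant $m$-point estimator $\hat\xi^D$ with fixed ranks such that $\operatorname{eff}(\hat\xi^D,\xi)=\mathcal E(\xi,D)$ for all $\xi\in\mathbb R$. Under (H1) and (H2′), $\sqrt k(\hat\xi^D_n-\xi)\xrightarrow{d}\mathcal N(0,1/I_\xi(D))$.

To evaluate the bound, define
$$A_1=0,\qquad A_{N+1}=\sup_{c>1}\Big\{\frac{\ln^2c}{c-1}+\frac{A_N}{c}\Big\},\qquad J(x)=\int_x^\infty\frac{4\tanh y}{\sinh 2y-2y}\,dy .$$
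The function $J$ is a decreasing bijection of $(0,\infty)$. We may therefore define $\Psi$ on $[0,\infty)$ by
$$\Psi(0)=1,\qquad \Psi(J(x))=J(x)\sinh^2x .$$

**Theorem 2.**

i) If $\xi<-1/2$, then $\mathcal E_m(\xi)=A_{m-1}$ for every $m\ge3$, and $m^2[1-\mathcal E_m(\xi)]\to9/4$.

ii) If $\xi>-1/2$, then
$$\lim_{m\to\infty}m^2[1-\mathcal E_m(\xi)]=\frac{(1+\xi)^2}{12}\Big(\int_0^\infty|2-(1+2\xi)\psi_\xi(s)|^{2/3}e^{-s/3}ds\Big)^3\in(0,\infty).$$

iii) For every $\lambda\ge0$,
$$\lim_{m\to\infty}m\Big[1-\mathcal E_m\Big(-\frac12+\frac{\lambda}{8m}\Big)\Big]=\Psi(\lambda).$$

Since $\xi$ is unknown, a single estimator has to serve for all its values. Let
$$\Delta_m^{\rm seq}=\inf_{\hat\xi}\ \sup_{\xi\in\mathbb R}\,[1-\operatorname{eff}(\hat\xi,\xi)],$$
the infimum being over all $m$-point estimators. Define $\Delta_m^{\rm fix}$ in the same way for fixed ranks. Let $\mathcal R$ be the set of probability densities on $[0,\infty)$, and let $p(\rho)=\rho\tanh(1/\rho)$, with $p(0)=0$. For $r\in\mathcal R$ and $\lambda\geq0$, put
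$$M(r,\lambda)=\int_0^\infty p(r(\tau))e^{-\lambda\tau}d\tau,\qquad L(r,\lambda)=\frac1{M(r,\lambda)}-\lambda .$$

**Theorem 3.** As $m\to\infty$,
$$m\Delta_m^{\rm seq}\to\kappa_{\rm seq}=\sup_{\lambda\ge0}\Psi(\lambda),\qquad m\Delta_m^{\rm fix}\to\kappa_{\rm fix}=\inf_{r\in\mathcal R}\sup_{\lambda\ge0}L(r,\lambda).$$
These constants satisfy
$$1\le\kappa_{\rm seq}\le\frac54<\frac{\pi}{\sqrt6}\le\kappa_{\rm fix}\le2\ln2 .$$

**Remark 1.**

i) At any given $\xi\ne-1/2$, efficiency $1-\varepsilon$ takes of order $\varepsilon^{-1/2}$ order statistics. To guarantee it at every $\xi$, about $\kappa/\varepsilon$ are necessary and sufficient. Numerically $\kappa_{\rm seq}\approx1.05$, while $1.28<\kappa_{\rm fix}<1.39$.

ii) The slow rate comes from the unknown endpoint. Below $-1/2$ the maximum locates it with negligible error. At $-1/2$, widely separated ranks each carry about the same information on the endpoint, so it must be found by averaging. The same mechanism produces the rate $\sqrt{n\ln n}$ of Woodroofe [20].

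iii) The numbers $A_N$ are Ogawa's optimal efficiencies for the exponential scale parameter [16].

iv) We always let $n\to\infty$ before $m\to\infty$. At the single point $\xi=-1/2$, Theorem 1 i) uses the fact that the neighbourhoods in (2) shrink only after $n\to\infty$. Elsewhere the proof needs only neighbourhoods of order $k^{-1/2}$.

### 3.2 Examples

**Corollary 1.**

i) For $\xi<-1/2$, the estimator (1) has efficiency $\ln^2c/(c-1)$. With the maximizing value $c\approx4.92$, it is optimal among all 3-point estimators at every $\xi<-1/2$.

ii) For $\xi>-1/2$, every 3-point estimator that always reads the maximum has $R(\hat\xi,\xi)=\infty$.

At $\xi=-1$, for instance, Pickands' design $\{0,\ln2,\ln4\}$ has efficiency $(\ln^22)/6\approx0.080$. The choice $c=4$ in the simulations of [10] gives $0.641$. The bounds for $m=3,4,5$ are $0.648$, $0.820$ and $0.891$.

## 4 Proofs of the main results

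### 4.1 Preliminary results

We may take $X_{(j)}=U(n/(kT_j))$, where $kT_1/n<\dots<kT_n/n$ are standard uniform order statistics. For $0<\varepsilon<1$,
$$\max_{j\le k}|T_j-j/k|\xrightarrow{\mathbb P}0,\qquad \mathbb P(T_j\ge\varepsilon j/k\text{ for all }j\le k)\ge1-\varepsilon .\tag{4}$$
The first fact follows from Rényi's representation, and the second from Daniels' theorem [1].

Let $D$ be a design, and let $t_1<\dots<t_N$ be the points $e^{-s}$, $s\in D$. For a function $\phi$, put $f(t)=t\phi(-\ln t)$, with the conventions $t_0=0$ and $f(0)=0$. Then
$$\sum_{i=1}^N\frac{[f(t_i)-f(t_{i-1})]^2}{t_i-t_{i-1}}=e^{-s_1}\phi(s_1)^2+\sum_{i=1}^{N-1}\frac{[\phi(s_{i+1})-\phi(s_i)]^2}{e^{s_{i+1}}-e^{s_i}}.\tag{5}$$
This follows by summing the identity
$$\frac{(t'y'-ty)^2}{t'-t}=t'y'^2-ty^2+\frac{(y'-y)^2}{1/t-1/t'}.$$

We work in $L^2([0,\infty),e^sds)$. The *cells* of $D$ are the intervals $[s_i,s_{i+1})$, of lengths $d_i$. Let $\Pi$ be the orthogonal projection on the span of their indicators. It acts by averaging, so it is defined on all continuous functions. Put
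$$u(s)=e^{-s},\qquad w(s)=e^{-(1+\xi)s},\qquad \gamma=1+2\xi .$$
Then $I_\xi(D)=\min_b\|\Pi(\psi_\xi u-bw)\|^2$. This is continuous in $\xi$, and does not decrease when points are added to $D$. Since $\psi_\xi(x+s)=\psi_\xi(x)+e^{-\xi x}\psi_\xi(s)$, we also have $I_\xi(D+s)=e^{-s}I_\xi(D)$.

For $\xi\ne0$ and $|D|\geq2$,
$$\xi^2I_\xi(D)=\min_b\|\Pi(u-bw)\|^2=A-B^2/W,\tag{6}$$
where
$$A=A(D)=\|\Pi u\|^2\le1,\qquad B=\langle\Pi u,w\rangle,\qquad W=\|\Pi w\|^2 .$$
Chebyshev's association inequality, applied on each cell, gives
$$\langle\Pi u,y\rangle\le\langle u,y\rangle\quad\text{for nonincreasing }y\ge0.\tag{7}$$
In particular $0\le B\le1/(1+\xi)$ when $\xi>-1$.

**Lemma 1.**

i) If $\xi_1<-1/2$, then $\liminf_{S\to\infty}\inf_{\xi\le\xi_1}\mathcal E(\xi,D\cup\{S\})\ge A(D)$.

ii) We have $\sup_{|D|\le N}A(D)=A_N$, and $\mathcal E_m(\xi)=A_{m-1}$ for $\xi<-1/2$.

iii) $\limsup_{\xi\downarrow-1/2}\mathcal E_m(\xi)\le\mathcal E_m(-1/2)$.

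### 4.2 Proof of Theorem 1

Let $\mathcal S=\{t:0\le t_1\le\dots\le t_m\le1\}$ and $D(t)=\{-\ln t_i:t_i>0\}$. The sequence $z\in\mathbb R^m$ of values read by an estimator determines the ranks $j_1<\dots<j_m$ that it used. Put $t(z)=(j_i/k)_{i\le m}$.

**Proposition 1.** Let $\xi_0\ne-1/2$. Let $\mathcal K\subset\mathcal S$ be closed, with $\mathcal K=\mathcal S$ if $\xi_0<-1/2$. Suppose that $\sup_z\operatorname{dist}(t(z),\mathcal K)\to0$ along a subsequence of $n$. Then
$$R(\hat\xi,\xi_0)\ge1/I,\qquad\text{where } I=\sup_{t\in\mathcal K}I_{\xi_0}(D(t)).$$

**Proof** – We follow the argument of van Trees (see [11]), but differentiate in a direction that depends on the data. Fix $\varepsilon\in(0,1)$ and $H>0$, and let $n$ run along the subsequence.

*Step 1: the submodel.* For $\theta=(\xi,\mu,\sigma)$ near $\theta_0=(\xi_0,0,1)$, let
$$Q_\theta(s)=\mu+\sigma\int_0^se^{\xi x}dx\quad(\xi_0>-\tfrac12),\qquad Q_\theta(s)=\mu-\sigma e^{\xi s}\quad(\xi_0<-\tfrac12).$$
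Then $U(x)=Q_\theta(\ln(kx/n))$ defines a generalized Pareto law. On its support, $(n/k)(1-F)$ equals $\Lambda_\theta=\exp(-Q_\theta^{-1})$.

Let $\partial$ denote differentiation in $\theta$ along a direction $\nu=(1,\nu_2,\nu_3)$, and put $\phi=\partial Q_\theta/Q'_\theta$. In the two cases,
$$\phi(s)=\int_0^s\psi_\xi+\frac{\nu_2e^{-\xi s}+\nu_3\psi_\xi(s)}\sigma,\qquad \phi(s)=\frac s\xi+\frac{\nu_3-\nu_2e^{-\xi s}}{\sigma\xi}.$$
As $\nu$ varies, $\phi$ runs through all primitives of the functions $\psi_\xi(s)-be^{-\xi s}$, $b\in\mathbb R$. Moreover $\partial\Lambda_\theta=f(\Lambda_\theta)$ and $\partial^2\Lambda_\theta=g(\Lambda_\theta)$, where
$$f(t)=t\phi(-\ln t),\qquad g(t)=t\,(\phi^2-\phi\phi'+\partial\phi)(-\ln t).$$
We set $f(0)=g(0)=0$.

Call $\nu$ *regular* if $\xi_0>-1/2$ or $\nu_2=0$. The formulas for $\phi$ provide an $a\in(0,1/2)$ such that, for each regular $\nu$, uniformly in $\theta$ near $\theta_0$ and in $0<t\le3$,
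$$|f(t)/t|+|f'(t)|=O(t^{-a}),\qquad |g(t)/t|+|g'(t)|=O(t^{-2a}).\tag{8}$$

*Step 2: the direction.* For $t\in\mathcal S$, let $q(t,\nu)$ be the left side of (5) at $\theta_0$, with $0/0=0$. By (5), $\min_\nu q(t,\nu)=I_{\xi_0}(D(t))$.

The function $q(\cdot,\nu)$ is continuous on $\{t_1>0\}$. For regular $\nu$ it is continuous on all of $\mathcal S$, because $f'\in L^2(0,1)$. If $\xi_0<-1/2$ and $t_1=0$, the minimum over regular $\nu$ is $A(D(t))/\xi_0^2$. By Lemma 1 ii), this is at most $A_{m-1}/\xi_0^2=I$.

Apply compactness first to $\mathcal K\cap\{t_1=0\}$, and then to the part of $\mathcal K$ not yet covered. This gives an $\eta>0$ and a map $t\mapsto\nu(t)$, defined on a neighbourhood of $\mathcal K$ and taking finitely many values, such that
$$q(t,\nu(t))\le I+\varepsilon,\qquad \nu(t)\text{ is regular whenever }t_1<\eta.\tag{9}$$
From now on $t=t(z)$ and $\nu=\nu(t(z))$.

*Step 3: a good event.* Let $\Theta_n=\theta_0+k^{-1/2}[-H,H]^3$. Let $x_i$ be the value read at rank $j_i$, and put $\tau_i=\Lambda_\theta(x_i)$. Let $G$ be the set of $(\theta,z)\in\Theta_n\times\mathbb R^m$ with the following property. At every point of the segment $(\theta+\mathbb R\nu)\cap\Theta_n$, the $\tau_i$ are defined, increase strictly with $i$, and satisfy
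$$|\tau_i-t_i|\le\varepsilon_n,\qquad \tau_i\ge\varepsilon t_i/2 .$$

If $\varepsilon_n\to0$ slowly enough, then $\mathbb P_\theta(G)\ge1-\varepsilon-o(1)$ uniformly on $\Theta_n$. Indeed, $\tau_i=T_{j_i}$ at the true parameter, where (4) applies. Along the segment, $\partial\ln\tau_i=f(\tau_i)/\tau_i$. As long as $\tau_i\in[\varepsilon t_i/2,3]$, this derivative is $O(k^a)$ for regular $\nu$, since $t_i\ge1/k$. It is $O(1)$ for the other directions, since then $t_i\ge\eta$. The segment has length $O(k^{-1/2})$. Hence $\tau_i$ remains defined and changes by a factor $1+o(1)$.

*Step 4: the observed information.* The event that a given sequence of ranks is selected depends only on the order statistics with these ranks. So the density of $z$ is the usual joint density of order statistics. With $j_0=\tau_0=0$, and up to a factor free of $\theta$, it is
$$\mathcal L=\Big(1-\frac{k\tau_m}n\Big)^{n-j_m}\prod_{i=1}^m|\Lambda'_\theta(x_i)|\,(\tau_i-\tau_{i-1})^{j_i-j_{i-1}-1}.$$
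Let $l=\ln\mathcal L$, and let $f_i,g_i$ be the divided differences of $f,g$ on $[\tau_{i-1},\tau_i]$. On $G$,
$$-\frac{\partial^2l}k=\sum_{i=1}^m\Big\{\frac{f'(\tau_i)^2-g'(\tau_i)}k+\Big(t_i-t_{i-1}-\frac1k\Big)(f_i^2-g_i)\Big\}+g(\tau_m)+o(1).$$
Uniformly on $G$, the $i$th summand differs by $o(1)$ from
$$\frac{[f(t_i)-f(t_{i-1})]^2}{t_i-t_{i-1}}-[g(t_i)-g(t_{i-1})],$$
where $f$ and $g$ are now taken at $\theta_0$. To see this, fix $\eta'\in(0,\eta)$. If $t_i\le\eta'$, then $\nu$ is regular, and both expressions are $O(\eta'^{\,1-2a})$ by (8). If $t_i>\eta'$, the claim follows from the uniform continuity of the divided differences in $(\theta,\tau_{i-1},\tau_i)$. For a direction that is not regular, this uses that either $i=1$ or $t_{i-1}\ge\eta$. Now let $\eta'\to0$.

The terms in $g$ telescope and cancel. By (9),
$$-k^{-1}\partial^2l\le I+\varepsilon+o(1)\quad\text{uniformly on }G.\tag{10}$$

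*Step 5: integration by parts.* Give $h=\sqrt k(\theta-\theta_0)$ the prior density $\chi^2$. Here $\chi(h)=H^{-3/2}\chi_1(h/H)$, and $\chi_1$ is smooth with compact support in $(-1,1)^3$. Let $\hat h$ be the point of $[-H,H]$ nearest to $\sqrt k(\hat\xi_n-\xi_0)$. A dot denotes differentiation in $h$ along $\nu$.

For fixed $z$, the section of $G$ is a union of whole segments parallel to $\nu$. On each of them $\mathcal L$ is smooth and positive, and $\chi$ vanishes near the ends. Integrating by parts on these segments gives
$$\mathbb P(G)=\int_G(\hat h-h_1)(2\dot\chi+\chi\dot l)\,\chi\mathcal L\,dh\,dz$$
and, by (10),
$$\int_G(2\dot\chi+\chi\dot l)^2\mathcal L=\int_G(2\dot\chi^2-2\chi\ddot\chi-\chi^2\ddot l)\,\mathcal L\le O(H^{-2})+I+\varepsilon+o(1).$$
The constant in $O(H^{-2})$ depends only on $\chi_1$ and on the finite set of directions. The Cauchy–Schwarz inequality now yields
$$\liminf_n\mathbb E(\hat h-h_1)^2\ge\frac{(1-\varepsilon)^2}{I+\varepsilon+O(H^{-2})}.$$
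Since $(\hat h-h_1)^2\le\min\{4H^2,k(\hat\xi_n-\xi)^2\}$, the left side is at most $R(\hat\xi,\xi_0)$. Let $H\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 1 i)** – For $\xi\ne-1/2$, apply Proposition 1 with $\mathcal K=\mathcal S$. For the statement about the maximum, take $\mathcal K=\{t_1=0\}$. By (2), $R(\hat\xi,\cdot)$ is upper semicontinuous, so the case $\xi=-1/2$ follows from Lemma 1 iii). ∎

**Proof of Theorem 1 ii)** – We combine three-point estimators with estimated weights, in the manner of [2, 15]. Let $j_i=\lceil ke^{-s_i}\rceil$, $Y_i=X_{(j_i)}$ and $S_i=-\ln T_{j_i}$. By Rényi's representation, $\sqrt k(S-s)\xrightarrow{d}Z$, a centred Gaussian vector with covariances $e^{\min(s_i,s_j)}$. The quadratic form of the inverse covariance matrix is the right side of (5).

For $i\le m-2$, put
$$\Phi_i(\xi,s)=\ln\int_{s_{i+1}}^{s_{i+2}}e^{\xi x}dx-\ln\int_{s_i}^{s_{i+1}}e^{\xi x}dx .$$
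As a function of $\xi$, this has a positive derivative and maps onto $\mathbb R$. Define $\hat\xi^{(i)}$ by
$$\Phi_i(\hat\xi^{(i)},s)=\ln\frac{Y_{i+2}-Y_{i+1}}{Y_{i+1}-Y_i}.$$
The right side equals $\Phi_i(\xi,S)$ for a generalized Pareto law, and $\Phi_i(\xi,S)+o_{\mathbb P}(k^{-1/2})$ under (H1) and (H2′). Hence, jointly in $i$,
$$\sqrt k(\hat\xi^{(i)}-\xi)\xrightarrow{d}\pi_i(Z),\qquad\pi_i=\nabla_s\Phi_i/\partial_\xi\Phi_i .$$
In the generalized Pareto family the convergence is locally uniform in $\xi$.

Moving the points $s\in D$ with velocity $\phi(s)$ moves $\int_0^se^{\xi x}dx$ with velocity $e^{\xi s}\phi(s)$. This is a translation for $\phi=e^{-\xi s}$, a dilation for $\phi=\psi_\xi$, and the derivative in $\xi$ for $\phi=\int_0^s\psi_\xi$. So each linear form $\pi_i$ vanishes on $1$ and $\psi_\xi$, and equals one on $\int_0^s\psi_\xi$.

The $m-2$ forms $\pi_i$ are linearly independent, since the last coordinate that $\pi_i$ involves is $Z_{i+2}$. Their affine combinations therefore exhaust the forms with these three properties. By the Gauss–Markov theorem and (5), the least variance among them is $1/I_\xi(D)$.

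The optimal weights are continuous in $\xi$ and sum to one. Let $\hat\xi^D$ be the combination of the $\hat\xi^{(i)}$ with these weights evaluated at $\hat\xi^{(1)}$. Slutsky's lemma gives the limit law. Its local uniformity gives $R(\hat\xi^D,\xi)=1/I_\xi(D)$. ∎

**Proof of Corollary 1** – For a generalized Pareto law, and locally uniformly in $\xi,\theta<-1/2$, the logarithm of (1) reads
$$-\theta\ln(k/k')+O(k^\theta)=-\xi\ln(T_k/T_{k'})+O_{\mathbb P}(k^\xi).$$
The left side of (1) is monotone in $\theta$. So the root is $\xi\ln(T_k/T_{k'})/\ln(k/k')+o_{\mathbb P}(k^{-1/2})$, and $R=\xi^2(c-1)/\ln^2c$, in agreement with [10, Theorem 2]. Both claims now follow from Theorem 1 i), because $\mathcal E_3=A_2$ below $-1/2$ and $\mathcal E_2=0$. ∎

### 4.3 Proof of Theorem 2

Three more lemmas are needed. The first expresses the loss as an approximation error.

**Lemma 2.** Let $\xi>-1/2$ and $|D|\geq2$. Put $y_1=(\gamma\psi_\xi-1)u$, $y_2=\sqrt\gamma\,w$ and $\delta_i=\|y_i-\Pi y_i\|$. Then
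$$\delta_1^2\le1-\mathcal E(\xi,D)\le\delta_1^2/(1-\delta_2^2).$$

The second gives a single design that works everywhere to the right of the critical window.

**Lemma 3.** Let $D_N=\{i^3/N^2:0\le i\le N\}$. There is an absolute constant $c_0$ such that $1-A(D_N)\le c_0N^{-4/3}$ and
$$1-\mathcal E(\xi,D_N)\le c_0N^{-4/3}(1+\gamma^{-1/3})\qquad\text{whenever }\gamma\ge c_0/N .$$

The third describes the window itself. Put $\xi_m(\lambda)=-1/2+\lambda/(8m)$.

**Lemma 4.**

i) Let $D^{(m)}$ be designs with at most $m$ points. There are $r_m\in\mathcal R$ such that, for every $\lambda\ge0$ and along every subsequence,
$$\liminf m[1-\mathcal E(\xi_m(\lambda),D^{(m)})]\ge\liminf L(r_m,\lambda).$$

ii) Let $r\in\mathcal R$ and $\varepsilon>0$. For all large $m$, there is a design $D$ with at most $(1+\varepsilon)m$ points such that
$$m[1-\mathcal E(\xi_m(\lambda),D)]\le L(r,\max(\lambda,0))+\varepsilon\qquad\text{for all }\lambda\in\mathbb R.$$

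**Proof of Theorem 2 i) and ii)** – We use Zador's theorem [12, Theorem 6.2]. If a real random variable has density $\varrho$ and a finite moment of some order above two, its least mean squared quantization error with $N$ levels is asymptotic to $(\int\varrho^{1/3})^3/(12N^2)$.

Let $h$ be smooth and strictly monotone on a bounded open interval, and in $L^{2+\varepsilon}$ for some $\varepsilon>0$. Apply the theorem to the image of the uniform law under $h$. It shows that the least squared $L^2$ distance from $h$ to a function with $N$ steps is asymptotic to
$$\frac1{12N^2}\Big(\int|h'|^{2/3}\Big)^3.\tag{11}$$
The same holds if $h$ has two monotone pieces. Indeed, inserting the turning point costs one step, and the minimum of $a_1^3/N_1^2+a_2^3/N_2^2$ under $N_1+N_2=N$ is $(a_1+a_2)^3/N^2$.

By translation we may assume $0\in D$. For $y=u$ or $y=y_1$, put $\phi(s)=\int_0^sy(x)e^xdx$ and $f(t)=t\phi(-\ln t)$. Integration by parts gives $\|y\|^2=\int_0^1f'^2$. By (5), $\|y-\Pi y\|^2$ is therefore the squared distance in $L^2(0,1)$ from $f'$ to the step functions on the $|D|$ intervals $(t_{i-1},t_i]$.

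*If $\xi<-1/2$,* take $y=u$. Then $f'(t)=-\ln t-1$, and (11) gives $1-A_N\sim9/(4N^2)$. Lemma 1 ii) completes the proof of i).

*If $\xi>-1/2$,* take $y=y_1$. Then $f'\in L^{2+\varepsilon}$ for some $\varepsilon>0$, and
$$\frac d{ds}f'(e^{-s})=(1+\xi)(\gamma\psi_\xi(s)-2)$$
changes sign exactly once. By (11), $m^2\inf_{|D|\le m}\delta_1^2$ tends to the constant in ii). Since $f'$ is constant on no interval, $\delta_1\to0$ forces the mesh of $(t_i)$ to tend to zero, and then $\delta_2\to0$. Lemma 2 gives ii). ∎

**Proof of Theorem 2 iii)** – The limit exists and equals $\inf_rL(r,\lambda)$. The lower bound is Lemma 4 i). For the upper bound, apply Lemma 4 ii) with $\lfloor m/(1+\varepsilon)\rfloor$ in place of $m$. The upper limit is then at most $(1+\varepsilon)[L(r,\lambda/(1+\varepsilon))+\varepsilon]$, and $L(r,\cdot)$ is continuous.

It remains to maximize $M(\cdot,\lambda)$. Put
$$\zeta(x)=\tanh x-\frac{x}{\cosh^2x}.$$
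Then $\zeta$ increases from $0$ to $1$, and
$$p'(\rho)=\zeta(1/\rho),\qquad \frac{\zeta'(x)}{x\zeta(x)}=-J'(x),\qquad\Big(\frac{\tanh x}x\Big)'=-\frac{\zeta(x)}{x^2}.$$
Thus $p$ is increasing, concave and 1-Lipschitz, with range $[0,1)$ and $p'(0+)=1$. In particular $\sup_rM(r,0)=1$, which settles $\lambda=0$.

Now let $\lambda=J(x_0)$. Define $r(\tau)=1/x$ by $\zeta(x)=\zeta(x_0)e^{\lambda\tau}$ as long as the right side is below one, and put $r(\tau)=0$ afterwards. Changing variables from $\tau$ to $x$ gives $\int r=J(x_0)/\lambda=1$. For each $\tau$, the value $r(\tau)$ maximizes $p(\rho)e^{-\lambda\tau}-\zeta(x_0)\rho$ over $\rho\ge0$. Hence $r$ maximizes $M(\cdot,\lambda)$ on $\mathcal R$. An integration by parts gives
$$M(r,\lambda)=\frac{\zeta(x_0)}\lambda\int_{x_0}^\infty\frac{\tanh x}x\,\frac{\zeta'(x)}{\zeta(x)^2}\,dx=\frac{\tanh x_0-\zeta(x_0)}{\lambda x_0}=\frac1{\lambda\cosh^2x_0}.$$
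Therefore $\inf_rL(r,\lambda)=\lambda\sinh^2x_0=\Psi(\lambda)$. ∎

### 4.4 Proof of Theorem 3

*Sequential ranks.* Theorem 1 i) and Theorem 2 iii) give $\liminf m\Delta_m^{\rm seq}\ge\kappa_{\rm seq}$.

For the converse, consider first the density $r(\tau)=\tau^{-2/3}/3$ on $(0,1)$. It satisfies $1-p(r(\tau))\le3\tau^{4/3}$ for all $\tau>0$. So $1-\lambda M(r,\lambda)=O(\lambda^{-4/3})$, and $L(r,\lambda)\to0$ as $\lambda\to\infty$. By compactness, there are thus finitely many densities $r_i$ with $\min_iL(r_i,\lambda)\le\kappa_{\rm seq}+\varepsilon$ for all $\lambda\ge0$. For large $m$, Lemma 4 ii) turns them into designs $D^i$, each with at most $(1+\varepsilon)m$ points, such that
$$\max_i\mathcal E(\xi,D^i)\ge1-(\kappa_{\rm seq}+2\varepsilon)/m\qquad\text{for all }\xi\in\mathbb R.$$

Compute Pickands' estimator $\tilde\xi$ from the ranks $k_0,2k_0,4k_0$, where $k_0=\lfloor\sqrt k\rfloor$. Choose an $i$ that maximizes $\mathcal E(\tilde\xi,D^i)$, and return $\hat\xi^{D^i}$.

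For a generalized Pareto law, $\tilde\xi$ is a function of $T_{k_0}/T_{4k_0}$ and $T_{2k_0}/T_{4k_0}$. It is therefore independent of $(T_j)_{j\ge4k_0}$, and so of all the $\hat\xi^{D^i}$ when $n$ is large. It is also consistent, locally uniformly in $\xi$. The two-stage estimator consequently has efficiency $\max_i\mathcal E(\xi,D^i)$. It reads at most $(1+\varepsilon)m+3$ order statistics. Since $\Delta^{\rm seq}_m$ is nonincreasing in $m$, letting $\varepsilon\to0$ gives $\limsup m\Delta_m^{\rm seq}\le\kappa_{\rm seq}$.

*Fixed ranks.* Lemma 4 ii) and Theorem 1 ii) give $\limsup m\Delta_m^{\rm fix}\le\kappa_{\rm fix}$.

Conversely, for an estimator with fixed ranks, $(j_i/k)_i$ converges to some $t^*\in\mathcal S$ along a subsequence of $n$. Proposition 1 with $\mathcal K=\{t^*\}$ bounds its efficiency by $\mathcal E(\xi,D(t^*))$, for all $\xi>-1/2$ at once. Let $\kappa=\liminf m\Delta_m^{\rm fix}$. Along a subsequence of $m$, we thus have designs such that
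$$m[1-\mathcal E(\xi_m(\lambda),D^{(m)})]\le\kappa+o(1)\qquad\text{for all }\lambda>0.$$

Take $r_m$ from Lemma 4 i). The functions $p(r_m)$ belong to the set $\{y:0\le y\le1,\ \int p^{-1}(y)\le1\}$, where $p^{-1}(1)=\infty$. This set is bounded and convex in $L^2(d\tau)$, and closed by Fatou's lemma, so it is weakly compact. A further subsequence therefore converges weakly to a function bounded above by $p(r)$ for some $r\in\mathcal R$. Lemma 4 i) gives $L(r,\lambda)\le\kappa$ for all $\lambda>0$, and by continuity for $\lambda=0$. Hence $\kappa\ge\kappa_{\rm fix}$.

*Bounds on $\kappa_{\rm seq}$.* Clearly $\kappa_{\rm seq}\ge\Psi(0)=1$. With $z=\tanh y$,
$$\zeta(y)=\sum_{j\ge1}\frac{2z^{2j+1}}{4j^2-1}\ge\frac23z^3+\frac2{15}z^5\ge\frac45z^4 .$$
It follows that
$$J(x)=\int_x^\infty\frac{\tanh^4y}{\zeta(y)}\,\frac{2\cosh y}{\sinh^3y}\,dy\le\frac5{4\sinh^2x},$$
so $\kappa_{\rm seq}\le5/4$.

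*Bounds on $\kappa_{\rm fix}$.* Define $r$ by $p(r(\tau))=e^{-\kappa\tau}$. The substitution $x=1/r(\tau)$ and the partial fraction expansion of $1/\sinh$ give
$$\kappa\int r=\int_0^\infty\Big(\frac1{x^2}-\frac2{x\sinh2x}\Big)dx=\sum_{j\ge1}\int_0^\infty\frac{8(-1)^{j-1}}{4x^2+\pi^2j^2}\,dx=2\ln2 .$$
For $\kappa=2\ln2$ we have $r\in\mathcal R$ and $L(r,\cdot)\equiv\kappa$. Thus $\kappa_{\rm fix}\le2\ln2$.

Finally, suppose that $r\in\mathcal R$ and $L(r,\cdot)\le\kappa$. For each integer $j\ge1$, Hölder's inequality gives
$$\frac1{j\kappa}\le M(r,(j-1)\kappa)\le\Big(\int p(r)^j\Big)^{1/j}(j\kappa)^{-(j-1)/j}.$$
Hence $\int p(r)^j\ge1/(j\kappa)$.

The derivative of $\coth x-1/x=\sum_{j\ge1}2x/(x^2+\pi^2j^2)$ is at most $1/3$. This means that $x^2\coth^2x\ge1+2x^2/3$, or equivalently
$$\rho\ge\sqrt{2/3}\;\frac{p(\rho)}{\sqrt{1-p(\rho)^2}}.$$
The power series of $z/\sqrt{1-z^2}$ has nonnegative coefficients. Integrating it term by term, we obtain
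$$1=\int r\ge\frac{\sqrt{2/3}}\kappa\int_0^1\frac{dz}{\sqrt{1-z^2}}=\frac\pi{\sqrt6\,\kappa}.$$
Thus $\kappa_{\rm fix}\ge\pi/\sqrt6$. ∎

## Appendix

**Proof of Lemma 1** – Let $\alpha_i=d_i^2/(e^{s_{i+1}}-e^{s_i})$, and let $\omega_i$ be the Lebesgue mean of $e^{-\xi s}$ on the $i$th cell. Then
$$A=\sum\alpha_i,\qquad\|\Pi(u-bw)\|^2=\sum\alpha_i(1-b\omega_i)^2.\tag{12}$$
For $\xi<0$ we have $1\le\omega_1\le\omega_2\le\cdots$.

i) Let $S_0=\max D$ and $\varepsilon\in(0,1)$. If $|b|e^{-\xi S_0}\le\varepsilon$, the cells of $D$ contribute at least $(1-\varepsilon)^2A(D)$ to (12). Otherwise the cell $[S_0,S)$ contributes at least
$$e^{-S}\big(\varepsilon\psi_{\xi_1}(S-S_0)-(S-S_0)\big)_+^2 .$$
This bound does not depend on $b$ or on $\xi\le\xi_1$, and it tends to infinity with $S$.

ii) Since $A(D+s)=e^{-s}A(D)$, we may take $s_1=0$. If $s_2=\ln c$, then $A(D)=\ln^2c/(c-1)+A(D')/c$, where $D'=\{s_i-s_2:i\ge2\}$. This is the recursion for $A_N$.

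If $\xi<-1/2$ and $|D|=m$, the choice $b=1/\omega_{m-1}$ in (12) gives $\mathcal E(\xi,D)\le\sum_{i\le m-2}\alpha_i\le A_{m-1}$. Part i) gives $\mathcal E_m(\xi)\ge A_{m-1}$.

iii) Let $-1/2<\xi<0$, and mark quantities at $-1/2$ with a star. By (12), $W\le W^*$, and the minimizer $b^*=B^*/W^*$ lies in $(0,1]$. Moreover
$$w^*-w\le(\xi+\tfrac12)se^{-s/2}\le4(\xi+\tfrac12)e^{-s/4}.$$
By (7), $B^*-B\le16(\xi+\frac12)$. Using $b^*$ in (6), we get $\xi^2I_\xi(D)\le\mathcal E(-\frac12,D)+32(\xi+\frac12)$ for every $D$. ∎

**Proof of Lemma 2** – We have $y_1=(1+\xi)\psi_\xi u-w$, and
$$\|w\|^2=\frac1\gamma,\qquad\langle\psi_\xi u,w\rangle=\frac1{(1+\xi)\gamma},\qquad\|\psi_\xi u\|^2=\frac2{(1+\xi)\gamma}.$$
So $y_1,y_2$ are orthonormal, and $\mathcal E(\xi,D)=\min_b\|\Pi(y_1-by_2)\|^2$. Taking $b=0$ gives the first inequality. The second follows from
$$\|\Pi(y_1-by_2)\|^2\ge1+b^2-(\delta_1+|b|\delta_2)^2$$
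by minimizing in $b$. ∎

**Proof of Lemma 3** – We may assume that $N$ is large. All constants implied by $\lesssim$ are absolute. The cell containing $s<N$ has length at most $\min\{3,\,6(s/N)^{2/3}+N^{-2}\}$. Use Poincaré's inequality on each cell, and $s/N\ge1$ beyond the last cell. For smooth $y$ this gives
$$\|y-\Pi y\|^2\lesssim\int_0^\infty\big[(s/N)^{4/3}+N^{-4}\big](y^2+y'^2)e^s\,ds.\tag{13}$$
With $y=u$ we get $1-A\lesssim N^{-4/3}$.

*If $c_0/N\le\gamma\le N^{3/2}$,* then (13) gives $\delta_2^2\lesssim(1+\gamma)^2(\gamma N)^{-4/3}$. Hence $\delta_2^2\le1/2$ when $c_0$ and $N$ are large. For $|\xi|\le1/4$, (13) also gives $\delta_1^2\lesssim N^{-4/3}$. For $|\xi|>1/4$, write $y_1=[(1+\xi)u-\sqrt\gamma\,y_2]/\xi$. Since $(1+\gamma)/|\xi|\le10$,
$$\delta_1^2\lesssim N^{-4/3}+\gamma(\gamma N)^{-4/3}=N^{-4/3}(1+\gamma^{-1/3}).$$
Lemma 2 concludes this case.

*If $\gamma>N^{3/2}$,* choose $s\in D_N\cap[N^{-3/2},8N^{-3/2}]$. Comparison with the design $\{0,s\}$ gives $W\ge\psi_\xi(s)^2/(e^s-1)\gtrsim\xi^{-2}N^{3/2}$, while $B\le1/\xi$. By (6), $1-\mathcal E\le1-A+B^2/W\lesssim N^{-4/3}$. ∎

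**Proof of Lemma 4** – At $\xi=\xi_m(\lambda)$ we have $\gamma=\lambda/(4m)$. For bounded $\lambda\ge0$ and large $m$, (6) gives
$$\mathcal E=\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\Big(A-\frac{B^2}W\Big),\qquad\Big(\frac{1+\gamma}{1-\gamma}\Big)^2=1+\frac\lambda m+O(m^{-2}),\qquad 0\le B\le2.\tag{14}$$
Also
$$W=\sum_ie^{-\gamma s_{i+1}}\frac{(1-e^{\xi d_i})^2}{\xi^2(1-e^{-d_i})}.$$
The ratio $(1-e^{\xi d})/|\xi|$ lies between $2(1-e^{-d/2})$ and $(1-e^{-d/2})/|\xi|$. Therefore
$$4K\le W\le\frac{4K}{(1-\gamma)^2},\qquad\text{where }K=K(D)=\sum_ie^{-\gamma s_{i+1}}\tanh(d_i/4).\tag{15}$$

i) The function equal to $4/d_i$ on $[s_i/(4m),s_{i+1}/(4m))$, and to zero elsewhere, has integral below one. Let $r_m\in\mathcal R$ dominate it. Then $K\le mM(r_m,\lambda)$.

It is enough to consider a subsequence along which $m(1-\mathcal E)$ is bounded. By (14), $A\to1$, that is, $\Pi u\to u$. For every $S$,
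$$B\ge\langle\Pi u,w\mathbf 1_{[0,S]}\rangle\to2(1-e^{-S/2}),$$
so $B\to2$. Now (14) and (15) give
$$m(1-\mathcal E)\ge\frac{1-o(1)}{M(r_m,\lambda)}-\lambda-o(1).$$

ii) Let $N=\lfloor\varepsilon m/2\rfloor$. By Lemma 3, there is a $\lambda_0$ such that $m[1-\mathcal E(\xi_m(\lambda),D_N)]\le\varepsilon$ for all $\lambda\ge\lambda_0$ and all large $m$. Since $p<1$, we have $L\ge0$. So any design containing $D_N$ satisfies the claim for $\lambda\ge\lambda_0$.

Because $p$ is 1-Lipschitz, there is a compactly supported step function $\tilde r\in\mathcal R$ with $L(\tilde r,\cdot)\le L(r,\cdot)+\varepsilon/4$ on $[0,\lambda_0]$. For each interval $[\tau,\tau')$ on which $\tilde r=\rho>0$, place points with spacing $4/\rho$ in $[4m\tau,4m\tau')$. The resulting design $\tilde D$ has $m+O(1)$ points. The Riemann sums $K(\tilde D)/m$ converge to $M(\tilde r,\lambda)$, uniformly on $[0,\lambda_0]$.

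For the design $D_N\cup\tilde D$ we have $A=1-o(1/m)$ and $W\ge4K(\tilde D)$. By (14), uniformly on $[0,\lambda_0]$ and for large $m$,
$$m(1-\mathcal E)\le L(\tilde r,\lambda)+o(1)\le L(r,\lambda)+\varepsilon/2 .$$

Fix such an $m$. By continuity in $\xi$, the required bound also holds on $[\xi_1,-1/2]$ for some $\xi_1<-1/2$. Since $1-A=o(1/m)$, Lemma 1 i) shows that adding one sufficiently remote point secures it for all $\xi\le\xi_1$. The final design has at most $(1+\varepsilon/2)m+O(1)$ points. ∎
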